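# Confidence Limits for the Renewal Function of Heavy-Tailed Claims with Finite-Sample Coverage and Gaussian Width

Claude

*Autonomous unpublished manuscript*

**Abstract—** We construct confidence limits for the renewal function whose coverage is guaranteed in finite samples. A first pair of limits is valid for every inter-arrival distribution and every horizon. For any distribution with unbounded support, even with infinite mean, these are asymptotically the most accurate distribution-free limits, provided the expected number of peaks over the horizon grows faster than $\log^4 n$. To reach longer horizons, we prove a finite-sample inequality for the peaks-over-threshold (POT) mean, valid for every integrable law and every number of peaks. When the mean is finite and the tail is Pareto up to a known tolerance, with unknown index, we obtain a band valid at all horizons simultaneously. With infinite variance and a negligible tolerance, its width at long horizons is asymptotically that of the normal POT interval, at an arbitrarily small cost in level.

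## I. INTRODUCTION AND MOTIVATION

The expected number of claims, failures or packets arriving before a given date is a basic input in insurance, warranty analysis and network planning. Often only one record of inter-arrival times is available, and these times are heavy-tailed. An estimate is then of little use without a reliable error bound.

Let $X_1,X_2,\dots$ be i.i.d. non-negative random variables with distribution function (df) $F$, where $F(0)<1$, tail $\bar F=1-F$ and mean $\mu\le\infty$. We observe $X_1,\dots,X_n$. With $S_0=0$ and $S_j=X_1+\dots+X_j$, the renewal function is
$$H_F(t)=\sum_{j\ge1}P(S_j\le t).$$

Nonparametric estimators were studied by Frees [5], Grübel and Pitts [7], and Markovich and Krieger [12]. For finite mean and infinite variance, Sgibnev [19] showed that
$$H_F(t)-\frac t\mu\sim\frac1{\mu^2}\int_0^t\!\int_y^\infty\bar F(x)\,dx\,dy,\qquad t\to\infty.\tag{1}$$
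Bebbington, Davydov and Zitikis [3] estimated the terms of (1) empirically. Necir, Rassoul and Meraghni [14] and Rassoul [17] used the POT method with threshold equal to the horizon, following work of Peng [15] and Johansson [10] on the mean. The resulting intervals are only asymptotic, and the remainder in (1) enters them as a bias.

More is known for a mean. Without a restriction on the tails, no useful interval exists [1]. For bounded data, Romano and Wolf [18] combined finite-sample coverage with asymptotic efficiency. Vlassis and Thomas [21] proved Gaffke's conjecture [6] that a Dirichlet-weighted average with one extra point gives valid limits, and Ming et al. [13] showed that these limits are efficient. Ramdas and Martinez-Taboada [16] treat unbounded data, with Gaussian efficiency under finite variance. Hammouda, Minsker and Ndaoud [8] obtain lengths of optimal order under truncated-moment conditions. These results do not cover the renewal function, which is nonlinear in $F$ and changes with the horizon.

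Our starting point is the choice of threshold in [17]. Since $H_F(t)$ depends only on $F$ on $[0,t]$, no tail model should be needed while there are many peaks over $t$. Theorem 1 confirms this: it gives distribution-free limits that are asymptotically optimal when $F$ has unbounded support and $n\bar F(t)\gg\log^4n$. Theorem 2 is a finite-sample inequality for the POT mean with an order statistic as threshold. Theorem 3 uses it to build a band for all horizons under an approximate Pareto model with finite mean. To our knowledge, these are the first limits for the renewal function that combine finite-sample coverage with Gaussian width at growing horizons. None of them relies on (1).

Section II fixes the notation and Section III states the results. Section IV works out an example, and Section V contains the proofs.

## II. ASSUMPTIONS, NOTATIONS, AND THE POT MODEL

### A. Distribution functions

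Put $U=1+H_F$ on $[0,\infty)$ and $U=0$ on $(-\infty,0)$. Let $U_2=U*U=\sum_{j\ge0}(j+1)F^{*j}$, and set
$$\psi(x)=U_2(t)-U_2(t-x),\qquad \sigma^2(t)=\operatorname{Var}\psi(X_1).$$
This variance is finite for every $F$.

We write $X_i=Q(V_i)$, where the $V_i$ are independent uniform variables and $Q(s)=\inf\{x:\bar F(x)\le s\}$. Let $V_{(1)}<\dots<V_{(n)}$ be their order statistics. Then $Y_i=Q(V_{(i)})$ is the $i$th largest observation. Finally, $\Phi$ is the standard normal df and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### B. The POT model

We say that $F\in\mathcal P(p,\varepsilon)$ if $Q(p)>0$ and, for some $\xi\in(0,1)$,
$$e^{-\varepsilon}v^{-\xi}\le Q(sv)/Q(s)\le e^{\varepsilon}v^{-\xi},\qquad 0<s\le p,\ \ 0<v\le1.\tag{2}$$
The index $\xi$, the scale and the body of $F$ are unknown. If $\bar F(x)=cx^{-1/\xi}(1+O(x^{-\delta}))$, the type of condition used in [17], then (2) holds with $\varepsilon=O(p^{\delta\xi})$. Only Theorem 3 uses this model.

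### C. Dirichlet averages

Let $E_0,E_1,\dots$ be independent unit exponentials, independent of the data, and let $P_E$ denote probability over them alone. For a vector $\mathbf x$, put
$$A(\mathbf x)=\sum_i E_ix_i\Big/\sum_i E_i,$$
and let $q_a(\mathbf x)$ be the $a$-quantile of $A(\mathbf x)$. It is nondecreasing in each coordinate. The symbol $x^{[j]}$ stands for $j$ copies of $x$.

We call $K$ a *p-value* if $P(K\le a)\le a$ for all $a\in[0,1]$. The i.i.d. case of the theorem of [21] is the following.

**(G)** If $Z_1,\dots,Z_M$ are i.i.d. with finite mean $\theta$ and $Z_i\le c$, then $P_E(A(c,Z_1,\dots,Z_M)\ge\theta)$ is a p-value. If instead $Z_i\ge c$, then $P_E(A(c,Z_1,\dots,Z_M)\le\theta)$ is a p-value.

This statement also follows from Theorem 2, whose proof does not use it.

## III. THE NEW LIMITS AND THE MAIN RESULTS

### A. Horizons within the range of the data

Fix $n\ge2$ and $t\ge0$. Add up the observations in order, and restart from zero whenever the sum exceeds $t$. Let $L$ be the number of observations needed to complete $\lceil5\log n\rceil$ such cycles. If $L>n/2$, report the limits $0$ and $\infty$.

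Otherwise, discard these $L$ observations and form $M=\lfloor n/L\rfloor-1$ consecutive blocks of length $L$ from the rest. For block $i$, compute the statistic of Frees [5],
$$Z_i=\sum_{j=0}^{L-1}\binom Lj^{-1}\#\{\text{subsets of block $i$ with $j$ elements and sum}\le t\}.$$
It lies in $[1,L]$. The function $\Psi_L(y)=\sum_{j=0}^{L-1}(1-1/y)^j$ maps $[1,\infty]$ increasingly onto $[1,L]$. Define
$$\underline H_n(t)=q_\alpha(1,Z_1,\dots,Z_M)-1,\qquad 
\overline H_n(t)=\Psi_L^{-1}\big(q_{1-\alpha}(L,Z_1,\dots,Z_M)\big)-1 .$$

**Theorem 1:** Let $0<\alpha\le1/2$.

(i) For every $F$, $n\ge2$ and $t\ge0$,
$$P(\underline H_n(t)>H_F(t))\le\alpha,\qquad P(\overline H_n(t)<H_F(t))\le\alpha .$$

(ii) Let $F$ have unbounded support. Let $t_n\ge t_0$, where $F(t_0)>0$, and suppose that $n\bar F(t_n)/\log^4n\to\infty$. Put $s_n=\sigma(t_n)/\sqrt n$. Then there are random variables $W_n\xrightarrow{D}\mathcal N(0,1)$ such that
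$$\frac{\underline H_n(t_n)-H_F(t_n)}{s_n}=W_n-z_\alpha+o_P(1),\qquad
\frac{\overline H_n(t_n)-H_F(t_n)}{s_n}=W_n+z_\alpha+o_P(1).$$

(iii) Under the conditions of (ii), let $\Lambda_n$ be any lower confidence limit for the renewal function at $t_n$ that has level $1-\alpha$ under every df. Then, for all $x>0$,
$$\limsup_{n\to\infty} P_F\big(\Lambda_n>H_F(t_n)-xs_n\big)\le\Phi(x-z_\alpha),$$
and $\underline H_n(t_n)$ attains this bound. The symmetric statement holds for upper limits.

In computations, $Z_i$ may be replaced by the average, over random orderings of the block, of the first cycle length capped at $L$. Part (i) is unaffected.

For very long horizons, a tail model is unavoidable. Let $G$ be the mixture of $F$ with an atom of weight $1/(2n)$ beyond $t$. Then $H_G(t)<2n$ and $G^{\otimes n}\ge F^{\otimes n}/2$. Hence every distribution-free lower limit satisfies $P_F(\Lambda_n\ge2n)\le2\alpha$, however large $H_F(t)$ is.

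### B. A finite-sample POT inequality

The POT method replaces the $k$ largest observations by the threshold plus the mean excess. Put
$$b(s)=\frac1s\int_0^sQ(v)\,dv,\qquad B=b(V_{(k+1)}).$$
For continuous $F$, we have $B=Y_{k+1}+e(Y_{k+1})$, where $e(u)=E(X_1-u\mid X_1>u)$.

**Theorem 2:** Let $F$ be any df on $\mathbb R$ with finite mean $\mu$, and let $0\le k<n$. Then
$$K=P_E\big(A(B^{[k+1]},Y_{k+1},\dots,Y_n)\ge\mu\big)$$
is a p-value. Consequently, for every statistic $\hat B$ and every $\alpha\in(0,1)$,
$$P\big(q_{1-\alpha}(\hat B^{[k+1]},Y_{k+1},\dots,Y_n)<\mu\big)\le\alpha+P(\hat B<B).$$

The inequality is sharp for each $k$. For a two-point law whose upper atom has mass $s$, on $\{V_{(k+1)}>s\}$ the statistic $K$ equals the survival function of $V_{(k+1)}$ evaluated at $V_{(k+1)}$. Thus $P(K\le a)=a$ for all small $a$.

Statement (G) does not apply here, because the threshold makes the entries dependent and no upper bound is given. Dirichlet weights have been combined with a Pareto tail in [20], and with a data-dependent extra point in [2].

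### C. A band for all horizons

Choose integers $1\le d\le k<n/3$, a tolerance $\varepsilon\ge0$, and $\alpha,\beta\in(0,1/2)$. Let $\hat\xi=k^{-1}\sum_{i\le k}\log(Y_i/Y_{k+1})$ be Hill's estimator. Let $k\gamma(z)$ be the $\Phi(z)$-quantile of the Gamma$(k,1)$ law, and put
$$\Xi=\{(x,z):0<x<1,\ |z|\le z_{\beta/2},\ |\hat\xi-x\gamma(z)|\le\varepsilon\}.$$
If $Y_{k+1}=0$ or $\Xi$ is empty, report the limits $0$ and $\infty$. Otherwise, set
$$\rho(x)=\min\Big(1,\frac{1-x}x\Big),\qquad a_\pm(x,z)=\Phi\Big(\frac{z\sqrt{1-\rho(x)^2}\pm z_\alpha}{\rho(x)}\Big).$$
Our limits for the mean are
$$\mu_+=\sup_{(x,z)\in\Xi}q_{a_+(x,z)}\Big(\Big(\tfrac{e^{\varepsilon}Y_{k+1}}{1-x}\Big)^{[k+1]},Y_{k+1},\dots,Y_n\Big),$$
$$\mu_-=\inf_{(x,z)\in\Xi}\ \min_{k<j\le k+2d}q_{a_-(x,z)}\Big(\Big(\tfrac{e^{-\varepsilon}Y_{j+1}}{1-x}\Big)^{[j]},Y_{j+1},\dots,Y_n,0\Big).$$
The levels $a_\pm$ come from the Stouffer–Lipták rule for combining p-values. Optimizing over a confidence set is the device of Berger and Boos [4].

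To pass from $\mu$ to $H_F$, we need rough envelopes of $\bar F$. Let $v_i^-$ and $v_i^+$ be the quantiles of Beta$(i,n+1-i)$ of orders $\beta/(2n)$ and $1-\beta/(2n)$. Put $v_{n+1}^+=1$ and $Y_{n+1}=0$. Let $\xi_-$ and $\xi_+$ be the infimum and supremum of $x$ over $\Xi$. With $1/0=\infty$, define
$$\bar F_-(y)=v_i^-,\quad\bar F_+(y)=v_{i+1}^+\qquad(Y_{i+1}\le y<Y_i,\ k<i\le n),$$
$$\bar F_\pm(y)=v_{k+1}^\pm\min\{1,(e^{\pm\varepsilon}Y_{k+1}/y)^{1/\xi_\pm}\}\qquad(y\ge Y_{k+1}).$$
Let $R_+$ and $R_-$ be the functions $U$ associated with $\bar F_-$ and $\bar F_+$, respectively. Put
$$I_-(t)=\int_0^\infty\bar F_-(y)\,\big(R_-(t)-R_+(t-y)\big)_+\,dy,$$
$$I_+(t)=\int_0^\infty\bar F_+(y)\min\{R_+(y),\,R_+(t)-R_-(t-y)\}\,dy .$$
The band is
$$H_-(t)=\frac{t+I_-(t)}{\mu_+}-1,\qquad H_+(t)=\frac{t+I_+(t)}{\mu_-}-1 .$$

**Theorem 3:** Let $\beta'$ be the probability that a Bin$(n,(k+d)/n)$ variable falls outside $(k,k+2d]$.

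(i) For every $F\in\mathcal P(2k/n,\varepsilon)$,
$$P\big(\mu_-\le\mu\le\mu_+\ \text{ and }\ H_-(t)\le H_F(t)\le H_+(t)\text{ for all }t\ge0\big)\ge1-2\alpha-2\beta-\beta'.$$

(ii) Fix $F$, $\alpha$ and $\beta$. Let $k/\log n\to\infty$, $k/n\to0$, $d=\lceil k^{2/3}\rceil$ and $\sqrt k\,\varepsilon\to0$. Suppose that (2) holds with $p=2k/n$ and a fixed $\xi\in(1/2,1)$ for all large $n$. Put
$$u_n=Q(k/n),\quad r_n=\frac{\sqrt k\,u_n}n,\quad\omega=\frac{\xi^2}{(1-\xi)^2\sqrt{2\xi-1}},\quad T_n=\max(u_n,r_n^{-1})(\log n)^{\xi/(1-\xi)}.$$
Let $\hat\mu=n^{-1}\{kY_{k+1}/(1-\hat\xi)+\sum_{i>k}Y_i\}$. Then $\beta'\to0$,
$$\mu_\pm=\hat\mu\pm z_\alpha\omega r_n+o_P(r_n),\qquad(\hat\mu-\mu)/(\omega r_n)\xrightarrow{D}\mathcal N(0,1),$$
and
$$\sup_{t\ge T_n}\left|\frac{H_+(t)-H_-(t)}{2z_\alpha\omega r_nt/\mu^2}-1\right|\xrightarrow{P}0 .$$

The estimator $\hat\mu$ and its normal limit are due to Peng [15]. Beyond $T_n$, the simultaneous band is therefore as narrow as the pointwise normal interval for $t/\mu$. The asymptotic cost in level is $2\beta$, which may be taken arbitrarily small. We do not claim that this width is optimal.

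If $k$ grows like a power of $n$, then so does $n\bar F(T_n)$. In that case the ranges of Theorems 1(ii) and 3(ii) overlap.

## IV. A PARETO EXAMPLE

Take $\bar F(x)=x^{-1/\xi}$ for $x\ge1$, with $\xi\in(1/2,1)$. We have $U_2(s)\sim s^2/(2\mu^2)$ and $\psi(x)\le U(t)U(x)$. Dominated convergence gives, as $t\to\infty$,
$$\sigma^2(t)\sim\frac{t^{4-1/\xi}}{\mu^4}\int_0^1y^{-1/\xi}(2y-3y^2+y^3)\,dy .$$
Table I lists the resulting half-widths for the two indices used in [17]. The entries are computed from these formulas, not simulated.

**TABLE I.** Asymptotic half-widths divided by $z_\alpha$

| $\xi$ | Theorem 1 | Theorem 3 |
|---|---|---|
| $2/3$ | $0.172\,t^{5/4}n^{-1/2}$ | $0.770\,t\,n^{-1/3}k^{-1/6}$ |
| $3/4$ | $0.078\,t^{4/3}n^{-1/2}$ | $0.795\,t\,n^{-1/4}k^{-1/4}$ |

## V. PROOFS

Write $X=X_1$, $U=U(t)$, $\sigma=\sigma(t)$ and $\tau=\min\{j:S_j>t\}$. Then $E\tau=U\le1/\bar F(t)$. The positive constants $c,C$ may change from line to line and do not depend on $n$ or $t$.

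Since the $X_i$ are non-negative, $P(\tau>i+j)\le P(\tau>i)P(\tau>j)$. Summing over $i$ gives $E(\tau-j)_+\le UP(\tau>j)$. The last probability equals $E(\tau-j)_+-E(\tau-j-1)_+$, so
$$P(\tau>j)\le E(\tau-j)_+\le U(1-1/U)^j,\qquad E\tau^2\le2U^2.\tag{3}$$
We also have $0\le\psi\le U^2$ and $E\psi(X)=U$.

Lorden [11] proved that the expected overshoot of any level is at most $EX^2/EX$. Apply this and Wald's identity to $X\wedge t'$, and let $t'\downarrow t$. With $m_j=E(X\wedge t)^j$ and $v=m_2/m_1^2\le t/m_1$, we get
$$s/m_1\le U(s)\le s/m_1+v,\qquad0\le s\le t.\tag{4}$$
In particular, $v\le t/m_1\le U\le2t/m_1$.

The next proposition makes moment conditions unnecessary in Theorem 1.

**Proposition 4:** Let $F$ have unbounded support, and let $F(t_0)>0$. Then, for all $t\ge t_0$,
$$\sigma^2\ge cU^4\bar F(t),\qquad U\operatorname{Var}\tau\le C\sigma^2 .$$

*Proof:* For $x>t$,
$$\psi(x)-U=\tfrac12E\tau(\tau-1)\ge \tfrac12U(U-1).$$
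Since $U\ge1+F(t_0)$, the first inequality follows. Together with (3), it gives the second on bounded ranges of $t$. We may thus assume that $t$ is large.

For $0\le s\le t$, put $\Delta_x(s)=U(s)-U(s-x)$. The renewal equation gives $E\Delta_X(s)=1$. Restarting at the first renewal in $(s-x,s]$ gives
$$\Delta_x(s)\le\chi(x):=\min\{U(x-),U(t)\}.$$
Moreover,
$$\psi(x)=\int_{[0,t]}\Delta_x(t-y)\,U(dy),\qquad \tau-U=\sum_{j\le\tau}\{1-\Delta_{X_j}(t-S_{j-1})\}.$$
The summands are martingale differences. Hence $\operatorname{Var}\tau\le E[\chi(X)\psi(X)]$, and
$$(\operatorname{Var}\tau)^2\le E\chi(X)^2\,(\sigma^2+U^2).\tag{5}$$

Suppose first that $EX^2<\infty$. Then $E\chi(X)^2\le C$, so $U\operatorname{Var}\tau\le C(\sigma^2+U^2)$. By (4), there is a fixed $x_1$ with $\Delta_{x_1}(s)\ge3$ for $x_1\le s\le t$. Thus $\psi(x)\ge3U(t-x_1)\ge2U$ for $x\ge x_1$. This gives $\sigma^2\ge\bar F(x_1)U^2$, and the claim follows.

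Now let $EX^2=\infty$. Then $v\to\infty$, because $m_1\le a+(m_2\bar F(a))^{1/2}$ for every $a$. We prove that
$$E\chi(X)^2\le24v,\qquad\operatorname{Var}\tau\ge cUv.\tag{6}$$

Choose $x_*$ with $E(X\wedge x_*)=m_1/2$. Then $m_2\ge x_*m_1$. For $x\ge x_*$, (4) at horizon $x\wedge t$ gives $\chi(x)\le4(x\wedge t)/m_1$. Also $U(x-)P(X\ge x)\le1$, so $P(\chi(X)\ge y)\le1/y$. Therefore
$$E\chi(X)^2\le E\min\{\chi(X),4x_*/m_1\}^2+16v\le8x_*/m_1+16v\le24v .$$

For the second bound in (6), take $j=\lfloor t/(4m_1)\rfloor\ge cU$. We have $E[(\tau-j)_+\mid X_1,\dots,X_j]=U(t-S_j)$. By (4),
$$\operatorname{sd}\tau\ge m_1^{-1}\operatorname{sd}\big((t-S_j)_+\big)-v .$$
Let $g(x)=E(t-S_{j-1}-x)_+$. Markov's inequality for the truncated sum gives $P(S_{j-1}\le t/2)\ge1/2$. So the nonincreasing function $g$ has slope at most $-1/2$ on $[0,t/2]$. Projecting onto sums of functions of single observations, we get
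$$\operatorname{Var}(t-S_j)_+\ge j\operatorname{Var}g(X)\ge\tfrac j4\operatorname{Var}(X\wedge t/2)\ge\tfrac j4\big(\tfrac{m_2}4-m_1^2\big).$$
Thus $\operatorname{sd}\tau\ge c_1\sqrt{Uv}-v$, which suffices when $v\le c_1^2U/4$.

Otherwise $m_2\ge2\kappa tm_1$, where $\kappa=c_1^2/8$. Since $m_2\le\kappa tm_1+t^2\bar F(\kappa t)$, we get $\bar F(\kappa t)\ge\kappa/U$. With probability bounded away from zero, at least $\lceil1/\kappa\rceil$ of the first $\lfloor U/2\rfloor$ observations exceed $\kappa t$. On this event $\tau\le U/2$. Hence $\operatorname{Var}\tau\ge cU^2\ge cUv$, and (6) is proved.

By (5) and (6), $U\operatorname{Var}\tau\le C(\sigma^2+U^2)$. Since $v\to\infty$, (6) also gives $U^2=o(U\operatorname{Var}\tau)$. The claim follows. ∎

**Lemma 5:** Let $\mathbf x\in\mathbb R^N$ have mean $\bar x$, and put $\varsigma^2=\sum(x_i-\bar x)^2$. As $\max|x_i-\bar x|/\varsigma\to0$,
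$$q_{\Phi(y)}(\mathbf x)=\bar x+(y+o(1))\,\varsigma/N,$$
uniformly for bounded $y$.

*Proof:* We have $A(\mathbf x)-\bar x=\sum(E_i-1)(x_i-\bar x)/\sum E_i$. Apply Lyapunov's theorem to the numerator and the law of large numbers to the denominator. ∎

**Proof of Theorem 1:** (i) The length $L$ is a stopping time. Given $L$, the $Z_i$ are therefore i.i.d. in $[1,L]$, with mean $E(\tau\wedge L)$. By (3),
$$\Psi_L(U)\le E(\tau\wedge L)\le U .$$
Now apply (G).

(ii) By (3), $L/(5U\log n)\to1$ in probability. We condition on a value $L\in[4U\log n,6U\log n]$, and our estimates are uniform in this value. By Proposition 4 and the hypothesis,
$$L=o(n),\qquad L^2=o(\sigma\sqrt n).\tag{7}$$

The Hoeffding decomposition of a block statistic is
$$Z-EZ=\frac1L\sum_{i\in\text{block}}\psi_L(X_i)+\mathcal R,\qquad\psi_L(x)=\sum_{j=1}^{L-1}j\{P(S_{j-1}\le t-x)-P(S_j\le t)\}.$$
The corresponding infinite series equals $U-\psi(x)$. By (3), it differs from $\psi_L$ by at most $CU^2n^{-3}=o(\sigma)$. Also, $|EZ-U|\le Un^{-4}=o(s_n)$.

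To bound $\mathcal R$, we use a consequence of Hoeffding's variance formula [9]. If a U-statistic on $L$ observations has a kernel $f$ of order $j$, then its non-linear part has variance at most $(j/L)^2\operatorname{Var}f$.

Put $\ell=\lceil U\rceil$ and $\ell_i=\min(i\ell,L)$. Then $Z$ is the sum over $i\ge0$ of the U-statistics with kernels $f_i=\tau\wedge\ell_{i+1}-\tau\wedge\ell_i$, of orders $\ell_{i+1}$. Each $f_i$ is a 1-Lipschitz function of $\tau$, so $\operatorname{Var}f_i\le\operatorname{Var}\tau$. Also $P(\tau>2\ell)\le\min(1/2,\operatorname{Var}\tau/\ell^2)$. For $i\ge2$, submultiplicativity gives
$$Ef_i^2\le\ell^2P(\tau>i\ell)\le2^{1-\lfloor i/2\rfloor}\operatorname{Var}\tau .$$
By Minkowski's inequality and Proposition 4,
$$E\mathcal R^2\le CU^2L^{-2}\operatorname{Var}\tau\le C\sigma^2U/L^2=o(\sigma^2/L).$$

We now average over the independent blocks. At most $2L=o(n)$ observations are unused, all at the two ends of the sample. Kolmogorov's maximal inequality allows us to restore them. Hence
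$$\bar Z=U+s_nW_n+o_P(s_n),\qquad W_n=\frac1{\sigma\sqrt n}\sum_{i=1}^n\{U-\psi(X_i)\}.$$
Since $0\le\psi\le U^2=o(\sigma\sqrt n)$, Lindeberg's theorem gives $W_n\xrightarrow{D}\mathcal N(0,1)$.

We also have $\operatorname{Var}Z\sim\sigma^2/L$, and $L^2=o(M\sigma^2/L)$ by (7). Since $Z\le L$, Chebyshev's inequality gives
$$\sum(Z_i-\bar Z)^2=(1+o_P(1))M\sigma^2/L.$$
The extra point $1$ or $L$ does not affect this relation, and it moves the mean by at most $L/M=o(s_n)$. By Lemma 5, the two quantiles equal $\bar Z\mp z_\alpha s_n+o_P(s_n)$.

Finally, $\sigma^2\le U^3$, so $s_n=o(U)$. On $[1,2U]$ we have $0\le y-\Psi_L(y)\le2Un^{-2}=o(s_n)$. Thus the effect of $\Psi_L^{-1}$ is negligible, which proves (ii).

(iii) For $a\in\mathbb R$, let
$$dG_n=\Big\{1+a\,\frac{U-\psi}{\sigma\sqrt n}\Big\}\,dF.$$
The density tends to one uniformly, so this is a probability law for large $n$. The log-likelihood ratio of the sample is $aW_n-a^2/2+o_P(1)$. By contiguity and Le Cam's third lemma, the expansions in (ii) hold under $G_n$, with $W_n\xrightarrow{D}\mathcal N(a,1)$.

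Part (i) also holds under $G_n$. Its two inequalities with $\alpha=1/2$ therefore force
$$\{H_{G_n}(t_n)-H_F(t_n)\}/s_n\to a .$$
Take $a<-x$. For large $n$, the event $\{\Lambda_n>H_F(t_n)-xs_n\}$ has probability at most $\alpha$ under $G_n$. By the Neyman–Pearson lemma, its probability under $F$ is at most $\Phi(|a|-z_\alpha)+o(1)$. Let $a\uparrow-x$. Part (ii) shows that the bound is attained. For upper limits, take $a>x$. ∎

We turn to Theorem 2. The chain laws and the log-concavity argument of Lemma 6 are adapted from Vlassis and Thomas [21]. We use them to refine the distribution from the top down, pooling the peaks again after each refinement.

For $\mathbf x\in\mathbb R^{n+1}$, put $\pi(\mathbf x)=P(\sum x_iE_i\ge0)$. A *chain* is a coordinatewise nonincreasing sequence $\mathbf x^0\ge\dots\ge\mathbf x^J$ in which $\mathbf x^0$ has all coordinates positive and $\mathbf x^J$ has at least one. Its *law* gives $\mathbf x^j$ the mass $\pi(\mathbf x^j)-\pi(\mathbf x^{j+1})$, with $\pi(\mathbf x^{J+1})=0$. Domination refers to the usual stochastic order.

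The indices $j,\dots,J$ carry total mass $\pi(\mathbf x^j)$. This gives three facts.

- (a) If $\mathbf Z$ dominates a mixture of chain laws, then $\pi(\mathbf Z)$ is a p-value.
- (b) Inserting or appending states lowers the law of a chain.
- (c) Fix a vector $\mathbf c$. The law of the chain $(\mathbf x^j\vee\mathbf c)_j$ is dominated by the image of the original law under $\mathbf x\mapsto\mathbf x\vee\mathbf c$.

**Lemma 6:** Let $l<m<w$ with $m<0$, and put $\lambda=(w-m)/(w-l)$. Draw a state from the law of a chain with coordinates in $\{m\}\cup[w,\infty)$. Independently replace each coordinate equal to $m$ by $l$ with probability $\lambda$, and by $w$ otherwise. The result dominates a mixture of laws of chains with coordinates in $\{l\}\cup[w,\infty)$.

*Proof:* We treat one coordinate at a time. This is legitimate because the replacement is a monotone kernel on $\{m\}\cup[w,\infty)$. By (b), we may assume that each step of the chain lowers a single coordinate. It is necessarily lowered from a value at least $w$.

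Suppose that the chosen coordinate equals $m$ exactly for $j\ge j_0$, where $j_0\ge1$. Write these states as $(\mathbf y^j,m)$, and put $\pi_j(x)=\pi(\mathbf y^j,x)$ and $\pi_{J+1}=0$. We claim that there are numbers $0\le\theta_{j_0}\le\dots\le\theta_J\le\theta_{J+1}=1$ such that, for $j_0\le j\le J$,
$$\pi_j(m)=\theta_j\pi_j(l)+(1-\theta_j)\pi_j(w),\tag{8}$$
$$\lambda\{\pi_j(m)-\pi_{j+1}(m)\}\le\theta_{j+1}\{\pi_j(l)-\pi_{j+1}(l)\}.\tag{9}$$

To prove the claim, add a small independent centered normal variable to every sum $\sum x_iE_i$. It can be removed afterwards by a subsequential limit, because none of the vectors in (8) and (9) is zero. All sums now have positive, smooth, log-concave densities. Let $f[\mathbf x]$ be the density at zero of the sum with coefficients $\mathbf x$. Comparing characteristic functions gives
$$\pi(\mathbf x,a)-\pi(\mathbf x,a')=(a-a')f[\mathbf x,a,a'].\tag{10}$$

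Let $g$ be the density for the coefficients $(\mathbf x,a,a',m,l)$. Deleting a coefficient $a$ turns $g$ into $g+ag'$. Expanding the four densities below in this way gives
$$f[\mathbf x,a,l]f[\mathbf x,a',m]-f[\mathbf x,a,m]f[\mathbf x,a',l]=(a-a')(m-l)\,(g'^2-gg'')(0).$$
By log-concavity, this is non-negative for $a\ge a'$. So $\varphi(\mathbf x)=f[\mathbf x,m]/f[\mathbf x,l]$ is nonincreasing in each coordinate.

By (10), the solution of (8) is $\theta_j=\lambda\varphi(\mathbf y^j,w)$. It lies in $[0,1]$ and is nondecreasing in $j$. Suppose that step $j\to j+1$ lowers a coordinate from $a\ge w$. Then (10) gives
$$\frac{\pi_j(m)-\pi_{j+1}(m)}{\pi_j(l)-\pi_{j+1}(l)}=\varphi(\mathbf y^{j+1},a)\le\varphi(\mathbf y^{j+1},w),$$
which is (9). For $j=J$, apply this to an auxiliary step that lowers a positive coordinate of $\mathbf y^J$ to $a'$, and let $a'\to-\infty$. The claim is proved.

Now choose $I\in\{j_0-1,\dots,J\}$ with $P(I<j)=\theta_j$. Form a new chain from three consecutive pieces:

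- the states $\mathbf x^j$ for $j<j_0$;
- the states $(\mathbf y^j,w)$ for $j_0\le j\le I$;
- the states $(\mathbf y^j,l)$ for $\max(I,j_0)\le j\le J$.

By (8), the mixture over $I$ gives each index $j$ its original mass. The mass of $(\mathbf y^j,l)$ is the right side of (9), so it is at least the fraction $\lambda$ of that original mass. This proves the domination. ∎

**Proof of Theorem 2:** We may assume that $\mu=0$. First let $Q$ take the values $w_1>\dots>w_h$ on the intervals $(s_{r-1},s_r]$, where $s_r=r/h$ and $h\ge2$. For $1\le r<h$, put
$$b_r=b(s_r)>0,\qquad l_r=\frac1{1-s_r}\int_{s_r}^1Q(s)\,ds<0,\qquad N_r=\#\{i:V_i\le s_r\}.$$
Put $b_0=w_1$, and let $\tilde B=b_{r-1}$ when $V_{(k+1)}\in(s_{r-1},s_r]$. We sort all vectors in decreasing order. Sorting preserves $\pi$, chains and domination.

Let $\mathbf c_{r,j}=(b_r^{[j+1]},l_r^{[n-j]})$. Since $s_rb_r+(1-s_r)l_r=0$, the relation between the beta and binomial laws gives
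$$\pi(\mathbf c_{r,j})=P(N_r\le j).\tag{11}$$
Define
$$\mathbf Z_r=\begin{cases}\mathbf c_{r,N_r},&N_r\le k,\\ (\tilde B^{[k+1]},Y_{k+1},\dots,Y_{N_r},l_r^{[n-N_r]}),&N_r>k.\end{cases}$$
We prove by induction that $\mathbf Z_r$ dominates a mixture of laws of chains with coordinates in $\{l_r\}\cup[w_r,\infty)$. For $r=1$, we have $\mathbf Z_1=\mathbf c_{1,N_1}$, which has a chain law by (11).

Let $2\le r<h$. Each coordinate $l_{r-1}$ of $\mathbf Z_{r-1}$ corresponds to some $V_i>s_{r-1}$. Replace it by $w_r$ if $V_i\le s_r$ and by $l_r$ otherwise, and call the result $\mathbf Z'$. Given $\mathbf Z_{r-1}$, this is the replacement of Lemma 6 with $(l,m,w)=(l_r,l_{r-1},w_r)$. So $\mathbf Z'$ dominates a mixture of the required kind.

Put $\mathbf c=(b_{r-1}^{[k+1]},l_r^{[n-k]})$. By (c) and (b), $\mathbf Z'\vee\mathbf c$ dominates such a mixture in which every chain ends at $\mathbf c$. Checking the three cases $N_{r-1}>k$, $N_{r-1}\le k<N_r$ and $N_r\le k$ gives
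$$\mathbf Z'\vee\mathbf c=\begin{cases}\mathbf Z_r,&N_r>k,\\ \mathbf c,&N_r\le k.\end{cases}$$
Thus the law of $\mathbf Z_r$ arises from that of $\mathbf Z'\vee\mathbf c$ by moving mass $P(N_r=j)$ from $\mathbf c$ to $\mathbf c_{r,j}$, for each $j\le k$.

Append $\mathbf c_{r,k},\dots,\mathbf c_{r,0}$ to every chain. By (11), this moves exactly the same masses in the mixture. The difference between the two laws is unchanged, so domination persists. This completes the induction.

Since $l_{h-1}=w_h$, we have $\mathbf Z_{h-1}\le(\tilde B^{[k+1]},Y_{k+1},\dots,Y_n)$. By (a), the value of $\pi$ at the latter vector is a p-value.

For general $Q$, apply this to the averages of $Q(s)+(1/2-s)/h$ over the $h$ intervals. These averages decrease strictly and have mean zero. As $h\to\infty$, the vectors converge almost surely to $(B^{[k+1]},Y_{k+1},\dots,Y_n)$. Since $\pi$ is upper semicontinuous, Fatou's lemma gives $P(K<a)\le a$ for all $a$. Hence $K$ is a p-value. The last assertion follows from the monotonicity of $q_{1-\alpha}$. ∎

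**Proof of Theorem 3:** (i) Put $p_1=(k+d)/n$ and $J=\#\{i:V_i\le p_1\}$. The variable $\sum_{i\le k}\log(V_{(k+1)}/V_{(i)})$ has the Gamma$(k,1)$ law and is independent of $\mathcal V=(V_{(k+1)},\dots,V_{(n)})$. Write it as $k\gamma(\zeta)$, so that $\zeta$ is standard normal.

Let $\mathcal E$ be the event that
$$k<J\le k+2d,\qquad|\zeta|\le z_{\beta/2},\qquad v_i^-\le V_{(i)}\le v_i^+\ \text{ for all }i .$$
It has probability at least $1-2\beta-\beta'$. On $\mathcal E$, we have $V_{(k+1)}\le p_1\le2k/n$. Thus (2) gives
$$(\xi,\zeta)\in\Xi,\qquad B\le\frac{e^\varepsilon Y_{k+1}}{1-\xi},\qquad b(p_1)\ge\frac{e^{-\varepsilon}Y_{J+1}}{1-\xi},\qquad\bar F_-\le\bar F\le\bar F_+ .$$

On $\mathcal E$, the inequality $\mu_+<\mu$ implies $K\le1-a_+(\xi,\zeta)$. The p-value $K$ of Theorem 2 depends only on $\mathcal V$. Hence
$$P(\mathcal E,\ \mu_+<\mu)\le E\{1-a_+(\xi,\zeta)\}=\alpha .$$

For the other side, put $X_i'=b(p_1)$ if $V_i\le p_1$, and $X_i'=X_i$ otherwise. These variables are i.i.d. and non-negative, with mean $\mu$. Let
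$$K'=P_E(A(0,X_1',\dots,X_n')\le\mu)\quad\text{on }\{J>k\},$$
and let $K'=1$ elsewhere. By (G), $K'$ is a p-value, and it depends only on $\mathcal V$. Using the term $j=J$ in $\mu_-$, we obtain
$$P(\mathcal E,\ \mu_->\mu)\le E\,a_-(\xi,\zeta)=\alpha.$$

Integrating the renewal equation gives $\int_0^t\bar F(y)U(t-y)\,dy=t$. Equivalently,
$$\mu U(t)=t+\int_0^\infty\bar F(y)\{U(t)-U(t-y)\}\,dy .$$
On $\mathcal E$, stochastic ordering gives $R_-\le U\le R_+$. Also $0\le U(t)-U(t-y)\le U(y)$. The last integral therefore lies between $I_-(t)$ and $I_+(t)$ for all $t$. This proves (i).

(ii) Chebyshev's inequality gives $\beta'\to0$. By (2), $Q$ is regularly varying at zero with index $-\xi$, and $Y_{k+1}/u_n\to1$ in probability. Put
$$\omega_1^2=\frac1{2\xi-1}+\frac1{(1-\xi)^2},\qquad\omega_2=\frac\xi{(1-\xi)^2}.$$
Then $\omega_1^2+\omega_2^2=\omega^2$ and $\omega_1/\omega=\rho(\xi)$.

*The limits for the mean.* Let $\hat\mu_j(x)=n^{-1}\{jY_{j+1}/(1-x)+\sum_{i>j}Y_i\}$. Represent the $V_{(i)}$ by normalized sums of exponentials. Then (2) and Kolmogorov's inequality give, uniformly for $k\le j\le k+2d$,
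$$Y_{j+1}/Y_{k+1}=1-\xi(j-k)/k+O_P(k^{-2/3}+\varepsilon).$$
In $\hat\mu_j(\xi)-\hat\mu_k(\xi)$, the terms linear in $j-k$ cancel, leaving $o_P(r_n)$.

With probability tending to one, $\Xi$ is non-empty. Uniformly on it, $x=\xi+\xi(\zeta-z)/\sqrt k+o_P(k^{-1/2})$. Hence, uniformly in $j$ and $(x,z)$,
$$\hat\mu=\hat\mu_k(\xi)+r_n\omega_2\zeta+o_P(r_n),\qquad\hat\mu_j(x)=\hat\mu-r_n\omega_2z+o_P(r_n).\tag{12}$$

The $X_i'$ are bounded by $Cu_n$. Karamata's theorem gives $E(X_1')^2\sim\omega_1^2ku_n^2/n\to\infty$. By Lindeberg's theorem, their sample mean is asymptotically normal with center $\mu$ and standard deviation $\omega_1r_n$. This sample mean equals $\hat\mu_J(\xi)+o_P(r_n)=\hat\mu_k(\xi)+o_P(r_n)$. Since $\hat\mu_k(\xi)$ is independent of $\zeta$, the normal limit of $\hat\mu$ follows from (12).

Chebyshev's inequality gives $\sum(X_i')^2=(\omega_1^2+o_P(1))ku_n^2$. Uniformly over the vectors in the definitions of $\mu_\pm$:

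- the centered sum of squares has this same asymptotic form;
- the entries are $O_P(u_n)$;
- the mean is $\hat\mu_j(x)+o_P(r_n)$, with $j=k$ for $\mu_+$.

By Lemma 5, the quantile of order $a_\pm(x,z)$ is therefore
$$\hat\mu_j(x)+r_n(\omega_2z\pm\omega z_\alpha)+o_P(r_n).$$
By (12), the terms in $z$ cancel. This proves the expansion of $\mu_\pm$.

*The width of the band.* Fix $\eta$ with $(1-\xi)/(2\xi)<\eta<(1-\xi)/\xi$, and note that $\eta<1$. Bernstein's inequality gives $v_i^\pm=i/n+O(\sqrt{i\log n}/n)$ for $i>k$. With probability tending to one, $V_{(i)}\ge i/(2n)$ for all $i>k$. Also $\xi_\pm\to\xi$ in probability, and $\xi_+-\xi_-=O_P(k^{-1/2})$.

Hence, with probability tending to one,
$$\bar F_-(y)\le C(1+y)^{-1-\eta},\qquad0\le\bar F_+-\bar F_-\le D,$$
where $D$ is the nonincreasing function
$$D(y)=C\sqrt{\log n}\,\Big\{\sqrt{\bar F(y)/n}\;\mathbf 1_{\{y\le2u_n\}}+\frac{\sqrt k}n\min\big(1,(u_n/y)^{1+\eta}\big)\Big\}.$$
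With probability tending to one, we also have $R_+(y)\le C(1+y)$, because $\bar F_-$ stays bounded away from zero at a fixed positive point. We work on the intersection of these events.

By Karamata's theorem, $D(0)+\int_0^\infty D(y)\,dy\le Cr_n\sqrt{\log n}$. The two renewal equations give
$$(R_+-R_-)(s)=\int_{[0,s]}(\bar F_+-\bar F_-)(s-y)\,(R_+*R_-)(dy).$$
Each unit subinterval of $[0,t]$ has mass at most $R_+(1)R_+(t)$ under $R_+*R_-$. Thus, for $t\ge1$,
$$\sup_{s\le t}(R_+-R_-)(s)\le Ctr_n\sqrt{\log n}.$$
It follows that, for $t\ge T_n$,
$$\begin{aligned}0\le I_+(t)-I_-(t)&\le C\int_0^\infty D(y)(1+y\wedge t)\,dy+C\int_0^\infty\frac{\min(1+y,\ tr_n\sqrt{\log n})}{(1+y)^{1+\eta}}\,dy\\&\le Ctr_n\sqrt{\log n}\,\{(u_n/t)^\eta+(tr_n)^{-\eta}\}.\end{aligned}$$
By the choice of $T_n$ and $\eta$, this is $o(tr_n)$ uniformly in $t\ge T_n$. Similarly, $I_-(t)\le Ct^{1-\eta}$. Therefore
$$H_+(t)-H_-(t)=(t+I_-(t))\,\frac{\mu_+-\mu_-}{\mu_+\mu_-}+\frac{I_+(t)-I_-(t)}{\mu_-}=(1+o_P(1))\,\frac{2z_\alpha\omega r_nt}{\mu^2},$$
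uniformly in $t\ge T_n$. ∎
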